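# The Sum Capacity of a Class of Weak Gaussian Interference Channels with Conferencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact sum capacity of a class of two-user Gaussian interference channels whose transmitters confer over noiseless links of total capacity $C$, for every $C\ge0$. The conference may have any number of rounds, and $C$ may be divided freely between the two directions. In this class, the two cross gains agree in magnitude within a fixed factor, and so do the two powers. The larger gain magnitude $a$ and the larger power $P$ satisfy $a(1+a^2P)\le\epsilon$ and $P\ge1/\epsilon$, where the small constant $\epsilon>0$ depends only on that factor. We show that one round of partial message sharing, followed by dirty paper coding, is optimal. The result connects the noisy-interference sum capacity to the sum capacity of the Gaussian vector broadcast channel. For symmetric channels in the class with equal links, it takes a closed form.

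*Index terms* — interference channels, conferencing, sum capacity, dirty paper coding, noisy interference.

## I. Introduction

Transmitter conferencing places the Gaussian interference channel (IC) between two well studied models. Without conferencing, treating interference as noise achieves the sum capacity when the cross gains are small. This is the noisy-interference theorem of Shang, Kramer and Chen [3], Motahari and Khandani [4], and Annapureddy and Veeravalli [5], whose range was recently enlarged by Tan and Jafar [6]. With unlimited conferencing, the IC becomes the Gaussian vector broadcast channel (GVBC), for which dirty paper coding (DPC) is optimal [8]–[11].

Cao and Chen [1] proposed an achievable region that joins the two extremes. Each user shares part of its message and sends the rest directly, and DPC removes known interference. Whether such a scheme is optimal between the extremes is a question about converses, and the available answers are approximate. For noiseless conferencing links, Bagheri, Motahari and Khandani [14] found the sum capacity of the symmetric channel with one link within two bits. Wang and Tse [15] found the general capacity region within 6.5 bits per user. For in-band links of equal strength, Prabhakaran and Viswanath [16] found the sum capacity within a constant gap. Exact results are known when one transmitter has the entire message of the other [12], [13]. To our knowledge, no exact sum capacity is known in weak interference when conferencing helps but its rate is a bottleneck.

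In this work, we obtain such a result for noiseless links with a total capacity $C$. It holds for all $C$, provided that the two users are comparable, the powers are large, and the noisy-interference condition holds with a small enough constant. The gain from conferencing is unbounded over this class.

The converse uses a genie of the type in [3]–[5], Sato's idea of coupling the receivers [7], and auxiliary receivers in the spirit of Gohari and Nair [18]. These tools leave one possibility open. Given the conference, an input may contain a component with large power and very little entropy. Our main step shows that such a component costs rate in proportion to its power.

Section II gives the model and the results that we use. Section III states and proves the capacity theorem. Section IV evaluates it for symmetric channels.

## II. Preliminaries and Existing Results

### A. Definitions

Throughout, $k\in\{1,2\}$ denotes one user and $j$ the other. Logarithms are natural. The channel is
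$$Y_k=X_k+a_jX_j+Z_k,\qquad \mathbf H=\begin{pmatrix}1&a_2\\a_1&1\end{pmatrix},$$
where the $Z_k$ are real standard Gaussian noises. The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$.

Before a block of length $n$, the transmitters hold a conference in the sense of Willems [2]. In each of finitely many rounds, each transmitter sends a symbol determined by its message and the earlier symbols. The sequence sent by transmitter $k$ lies in a product alphabet of size at most $e^{nC_{kj}}$. Let $V$ be the whole transcript. The codeword $X_k\in\mathbb R^n$ is a function of $(W_k,V)$ and has average power at most $P_k$.

A rate pair is achievable if both average error probabilities can be made to vanish. Let $C_{\rm sum}(C)$ be the supremum of achievable $R_1+R_2$ subject to $C_{12}+C_{21}\le C$.

For $p=(p_1,p_2)$ with $0\le p_k\le P_k$, put
$$N_k=1+a_j^2p_j,\qquad \sigma_k=p_k+N_k,\qquad y_k=\frac{a_k^2}{N_j},\qquad T(p)=\sum_k\frac12\log\frac{\sigma_k}{N_k}.$$
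For a $2\times2$ matrix $\Sigma\succeq0$, put
$$K_N=\begin{pmatrix}\sigma_1&c\\c&\sigma_2\end{pmatrix},\qquad K=\mathbf H\Sigma\mathbf H^T+K_N,\qquad f(\Sigma,p)=\inf_{c^2<\sigma_1\sigma_2}\frac12\log\frac{\det K}{\det K_N}.$$
Let $\mathcal K$ be the set of pairs $(\Sigma,p)$ with $\Sigma\succeq0$, $p_k\ge0$ and $\Sigma_{kk}+p_k\le P_k$. Define
$$C_{\rm BC}(p)=\max\{f(\Sigma,p):(\Sigma,p)\in\mathcal K\}.$$

### B. Existing Results

*1)* The conference has the following structure [2].

*Proposition 1:* For each $v$, the message pairs with transcript $v$ form a product set. Hence $W_1$ and $W_2$ are independent given $V$. Also, $H(V)\le n(C_{12}+C_{21})$.

*2)* The sum capacity of the GVBC is given by Sato's bound [7]–[11].

*Proposition 2:* The GVBC with matrix $\mathbf H$, noise variances $\sigma_k$ and antenna powers $P_k-p_k$ has sum capacity $C_{\rm BC}(p)$. In particular, $C_{\rm sum}(C)\le C_{\rm BC}(0)$.

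*3)* The noisy-interference theorem [3]–[5] reads as follows.

*Proposition 3:* If $|a_1|(1+a_2^2P_2)+|a_2|(1+a_1^2P_1)\le1$, then $C_{\rm sum}(0)=T(P_1,P_2)$.

## III. Main Results

We first describe the scheme. User $k$ reserves power $p_k$ for a private message and shares the rest of its message in the conference. The shared messages are sent with a broadcast code, for which the private signals are noise. Each private message is then precoded against the entire broadcast signal. The shared messages carry up to $C_{\rm BC}(p)$, and the private messages carry $T(p)$.

Write $a=\max_k|a_k|$ and $P=\max_kP_k$.

**Theorem 1:** *For every $\kappa\ge1$ there is an $\epsilon>0$ with the following property. Suppose that*
$$|a_k|\ge a/\kappa>0,\qquad P_k\ge P/\kappa\quad(k=1,2),\qquad a(1+a^2P)\le\epsilon,\qquad P\ge1/\epsilon. \tag{1}$$
*Then, for every $C\ge0$,*
$$C_{\rm sum}(C)=\max_{0\le p_k\le P_k}\Big[\min\{C,\,C_{\rm BC}(p)\}+T(p)\Big]. \tag{2}$$
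*One round of conferencing achieves (2).*

*Proof:* We prove achievability and then derive the optimality conditions of (2). The converse compares an arbitrary code with the optimal Gaussian scheme.

Constants in $O(\cdot)$ depend only on $\kappa$. We will fix a large constant $\omega=\omega(\kappa)$ and then take $\epsilon$ small in terms of $\kappa$ and $\omega$. Note that $aN_k\le\epsilon$ and $N_k/P\le2\epsilon$.

### A. Achievability

Put
$$g_k=\frac{(\mathbf H\Sigma\mathbf H^T)_{kk}}{\sigma_k},\qquad g=\frac{(\mathbf H\Sigma\mathbf H^T)_{12}}{\sqrt{\sigma_1\sigma_2}},\qquad \Pi=(1+g_1)(1+g_2),\qquad b=1+\Pi-g^2.$$
Call $(\Sigma,p)$ *regular* unless $\Sigma$ is singular and $g_1=g_2$.

*Lemma 1:* We have $b-2\sqrt\Pi\ge g_1g_2-g^2\ge0$ and
$$f=\tfrac12\log z,\qquad z=\tfrac12\big(b+\sqrt{b^2-4\Pi}\big). \tag{3}$$
At a regular point, $f$ is smooth and the infimum over $c$ is attained. For that $c$,
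$$K_N^{-1}-K^{-1}={\rm diag}(q_1,q_2),\qquad q_k\ge0. \tag{4}$$

*Proof:* We have $b-2\sqrt\Pi=(\sqrt\Pi-1)^2-g^2$. Also $\sqrt\Pi\ge1+\sqrt{g_1g_2}$, with equality only if $g_1=g_2$. At a regular point, therefore, $b^2>4\Pi$ and $z>1+|g|$. With $r=c/\sqrt{\sigma_1\sigma_2}$,
$$\det K-z\det K_N=\sigma_1\sigma_2(z-1)\Big(r-\frac g{z-1}\Big)^2.$$
This proves (3) and attainment. Stationarity in $c$ equates the off-diagonal entries of $K^{-1}$ and $K_N^{-1}$, and $K\succeq K_N$ then gives (4). At a nonregular point, the determinant ratio is $1+2g_1/(1\pm r)$, whose infimum is $1+g_1=z$. ∎

By continuity it suffices to treat regular points of $\mathcal K$. Let $\mathbf e_k$ be the unit vectors, and put $K'=(K^{-1}+q_1\mathbf e_1\mathbf e_1^T)^{-1}$. Define $\Sigma_1,\Sigma_2\succeq0$ by
$$\mathbf H\Sigma_1\mathbf H^T=K-K',\qquad \mathbf H\Sigma_2\mathbf H^T=K'-K_N,$$
so that $\Sigma_1+\Sigma_2=\Sigma$.

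*Encoding:* Both transmitters encode the shared message of user 1 with covariance $\Sigma_1$. They encode that of user 2 with covariance $\Sigma_2$, using DPC against the first layer. Transmitter $k$ adds its private layer with power $p_k$, using DPC against both shared layers.

*Decoding:* Receiver $k$ decodes each of its two layers separately. Layers against which that layer was not precoded are treated as noise. By Costa's theorem [17], the private layers support a total rate $T(p)$. The shared layers support the rates
$$\frac12\log\frac{K_{11}}{K'_{11}}=\frac12\log\frac{\det K}{\det K'},\qquad \frac12\log\frac{K'_{22}}{\sigma_2}=\frac12\log\frac{\det K'}{\det K_N},$$
which add up to $f$. Reducing them if necessary to fit the conference proves that (2) is achievable.

Propositions 2 and 3 give the converse for $C\ge C_{\rm BC}(0)$ and for $C=0$. Assume from now on that $0<C<C_{\rm BC}(0)$.

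### B. The optimal Gaussian scheme

Call a regular point $(\Sigma,p)\in\mathcal K$ with $p\ne0$ *stationary* if there are $\theta,\lambda_k,\nu_k\ge0$ and $\Xi\succeq0$ such that, with $\Lambda={\rm diag}(\lambda_1,\lambda_2)$,
$$\mathbf H^TK^{-1}\mathbf H=\Lambda-\Xi,\qquad \Xi\Sigma=0,\qquad \nu_kp_k=0,\qquad \lambda_k(P_k-\Sigma_{kk}-p_k)=0, \tag{5}$$
$$\theta\Big(\frac1{\sigma_k}+\frac{a_k^2}{\sigma_j}-y_k\Big)=\lambda_k+q_k+a_k^2q_j-\nu_k. \tag{6}$$
Write $\mu=\theta-1$ and $\gamma=-(K^{-1})_{12}=c/(\sigma_1\sigma_2-c^2)$.

*Lemma 2:* (a) A maximizer of $T(p)$ over $\mathcal K\cap\{f\ge C\}$ is stationary and has $f=C$.

(b) At any stationary point, $\Sigma_{kk}+p_k=P_k$ and
$$\gamma=O(a/P),\qquad \mu>0,\qquad a^2p_k=O(\mu),\qquad \mu=O(a^2\sigma_k), \tag{7}$$
$$\theta y_k-\mu/\sigma_k\le\nu_k+O(a^4+a^2/P). \tag{8}$$

*Proof:* (a) The bracket in (6) equals $2\,\partial T/\partial p_k$. It is positive, because $N_j-a_k^2\sigma_k=1-a_k^2N_k>0$. Since $0<C<C_{\rm BC}(0)$, a maximizer has $\Sigma\ne0$ and $p\ne0$. Moving a little power from $\Sigma$ to $p$ increases $T$, so every maximizer has $f=C$.

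Suppose a maximizer is not regular. If $\Sigma_{12}=0$, then $g_1=g_2$ forces $\sigma_j=a_k^2\sigma_k$ for some $k$. This is impossible, since $\sigma_j\ge N_j>a_k^2\sigma_k$. If $\Sigma_{12}\ne0$, multiply it by $1-\tau$. Then $g_1g_2-g^2$ becomes of order $\tau$, and by (3) $f$ increases by order $\sqrt\tau$. This gives a maximizer with $f>C$, a contradiction.

The Fritz John conditions now apply. The multiplier of $f$ is nonzero, because $T$ can be increased within $\mathcal K$. Normalize it to 1. Since $2\nabla_\Sigma f=\mathbf H^TK^{-1}\mathbf H$ and $2\,\partial f/\partial p_k=-q_k-a_k^2q_j$, we obtain (5) and (6).

(b) By (5) and the Cauchy–Schwarz inequality, $\lambda_k\ge1/K_{kk}>0$. So the power constraints are tight, and $K_{kk}=1+P_k+O(aP)$.

Since $\Sigma\neq0$, some $q_k$ is positive, say $q_1$. From $\mathbf H\Sigma\mathbf H^T=K\,{\rm diag}(q_1,q_2)K_N$, the vector $\mathbf H^{-1}K\mathbf e_1$ lies in the range of $\Sigma$, and hence in the kernel of $\Xi$. By (5) it equals $(1/\lambda_1,\,a_2/\lambda_2)^T$. Therefore
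$$K_{11}=\frac1{\lambda_1}+\frac{a_2^2}{\lambda_2},\qquad K_{12}=\frac{a_1}{\lambda_1}+\frac{a_2}{\lambda_2}.$$
It follows that $\lambda_1=O(1/P)$, $K_{12}=O(aP)$ and $\gamma=O(a/P)$. Also, since $\Xi_{22}\le\lambda_2$,
$$\Xi_{11}=(a_2\lambda_1/\lambda_2)^2\,\Xi_{22}=O(a^2/P).$$
In the same way, $\Xi_{22}=O(a^2/P)$ if $q_2>0$.

The right side of (6) equals $(\mathbf H^TK_N^{-1}\mathbf H)_{kk}+\Xi_{kk}-\nu_k$. Using $(K_N^{-1})_{kk}=(1+c\gamma)/\sigma_k$ and $|c|\le|\gamma|\sigma_1\sigma_2$, we get
$$\frac\mu{\sigma_k}+\frac{\mu a_k^2}{\sigma_j}-\theta y_k=\Xi_{kk}-\nu_k+O(a^2/P). \tag{9}$$
Dividing by $y_k$ gives
$$\mu\Big[\frac{1-a_k^2N_k}{a_k^2\sigma_k}+\frac{N_j}{\sigma_j}\Big]=1+\frac{\Xi_{kk}-\nu_k}{y_k}+O(\epsilon). \tag{10}$$

If $p_k>0$, the right side of (10) is at least $1/2$. Since $p\neq0$, this shows $\mu>0$.

If $q_k>0$, then $\Xi_{kk}/y_k=O(\epsilon)$, and (10) gives $\mu=O(a^2\sigma_k)$. If $q_2=0$, the range of $\Sigma$ is spanned by $(1/\lambda_1,a_2/\lambda_2)^T$, so $\Sigma_{22}=O(a^2P)$. Then $p_2\ge P_2/2$ and $\sigma_1=O(\sigma_2)$. Thus $\mu=O(a^2\sigma_k)$ for both $k$ in all cases.

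Consequently $\mu N_j/\sigma_j=O(\epsilon)$, and (10) gives $a^2\sigma_k=O(\mu)$ whenever $p_k>0$. This proves (7), and (9) now gives (8). ∎

Fix a stationary point. We will prove that every rate pair achievable with any total conferencing capacity $C'$ satisfies
$$\theta(R_1+R_2)\le\mu C'+f(\Sigma,p)+\theta T(p). \tag{11}$$
At the point of Lemma 2(a), with $C'=C=f$, this is $R_1+R_2\le C+T(p)$. So (11) completes the proof of the theorem.

### C. Divergence from the Gaussian scheme

Fix a code of length $n$. From here on, entropies, mutual informations and divergences are divided by $n$. We write $\langle S,S'\rangle=\frac1n\mathbb E[S\cdot S']$, with norm $\|\cdot\|$. Gaussian vectors have i.i.d. coordinates and are described by their covariance per coordinate. By Fano's inequality, $H(W_k|Y_k)\le\delta$, where $\delta\to0$ along a reliable sequence of codes.

Put
$$\bar X_k=\mathbb E[X_k|V],\qquad A_k=X_k-\bar X_k,\qquad \Delta_k=\|A_k\|^2-p_k.$$
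Given $V$, the vectors $A_1,A_2$ are independent and centered.

An *observation* is a tuple $\Theta=\Gamma A+G$ of vectors in $\mathbb R^n$. Here $A$ lists copies of $A_1$ and $A_2$ that are independent given $V$, $\Gamma$ is a real matrix, and $G$ is nonsingular centered Gaussian noise independent of $(V,A)$. Its *reference covariance* $K_\Theta$ is the covariance it would have if each copy of $A_k$ were Gaussian with variance $p_k$. Define
$$d(\Theta)=D\big(P_{\Theta|V}\,\|\,\mathcal N(0,K_\Theta)\,\big|\,P_V\big),\qquad M_\Theta=\Gamma^TK_\Theta^{-1}\Gamma,\qquad \rho(\Theta|V)=-\nabla\log p(\Theta|V).$$
All these densities are finite Gaussian mixtures, so the integrations by parts below are valid.

For $0<x<1/p_k$, let $\Theta_k(x)=A_k+G$ have reference variance $1/x$. Put
$$d_k(x)=d(\Theta_k(x)),\qquad \psi_k(x)=\big\|\Theta_k(x)-\rho(\Theta_k(x)|V)/x\big\|^2.$$

We use the parameters
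$$t=\mu/a,\qquad U=\omega P,\qquad \bar x_k=\max\{y_k+a_k^2/t,\ 3/U\}.$$
They satisfy
$$t>N_j(N_j-1),\qquad \bar x_k<1/p_k,\qquad \mu(\bar x_k-y_k)\le y_k/2. \tag{12}$$
Indeed, $N_j(N_j-1)=a_k^2p_kN_j=O(\epsilon t)$ by (7). The second claim follows because $1/p_k-y_k=1/(p_kN_j)$. For the third, note that $\mu a_k^2/t=aN_jy_k\le\epsilon y_k$. If instead $\bar x_k=3/U$, then $p_k+a_k^{-2}\ge U/3\ge2P$, so $N_j\le2$. In that case $\mu\bar x_k=O(a^2/\omega)\le y_k/2$ for large $\omega$.

To each copy of $A_k$ we attach
$$\bar A=\Theta_k(\bar x_k),\qquad \phi=\bar A-\rho(\bar A|V)/\bar x_k,$$
using independent noises. The vector $\phi$ is centered given $V$. It vanishes when $A_k$ is Gaussian with variance $p_k$. Let
$$\mathcal E_k=\|\phi\|^2=\psi_k(\bar x_k),\qquad \mathcal E=\mathcal E_1+\mathcal E_2.$$

Call $\Theta$ *weak* if $M_\Theta\preceq{\rm diag}(\bar x)$, where each copy has its own $\bar x_k$. This implies $K_\Theta\succeq\Gamma\,{\rm diag}(1/\bar x)\Gamma^T$. We can therefore realize a weak observation as $\Theta=\Gamma\bar A+G'$, with $G'$ Gaussian and independent of $(V,\bar A)$. Let $\Psi_\Theta$ be the Gram matrix of the vectors $\mathbb E[\phi|\Theta,V]$, one for each copy.

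*Lemma 3:* Let $\Theta$ be weak, and let $\Theta'$ be $\Theta$ plus independent Gaussian noise.

(a) $K_\Theta\,\rho(\Theta|V)=\Theta-\Gamma\,\mathbb E[\phi|\Theta,V]$.

(b) $\Psi_{\Theta'}\preceq\Psi_\Theta\preceq{\rm diag}(\mathcal E_k)$, and
$$d(\Theta)-d(\Theta')\le\tfrac12{\rm tr}\big((M_\Theta-M_{\Theta'})\Psi_\Theta\big),\qquad d(\Theta)\le\tfrac12{\rm tr}(M_\Theta\Psi_\Theta).$$

(c) $\psi_k$ is nondecreasing on $(0,1/p_k)$, and $d_k(x)=\frac12\int_0^x\psi_k$.

*Proof:* For a test function $F$, integration by parts in $\bar A$ and in $G'$ gives
$$\mathbb E[F(\Theta)(\Theta-\Gamma\phi)|V]=K_\Theta\,\mathbb E[\nabla F(\Theta)|V].$$
This is (a). The ordering in (b) holds because conditional expectation is a projection.

Now add the noise gradually. By de Bruijn's identity and (a), the derivative of $d$ along this path is $\frac12{\rm tr}(\dot M\Psi)$, where $\dot M\preceq0$. Integrating gives the first bound in (b). Letting the noise tend to infinity gives the second. For a single copy, the same argument works with any value in $(0,1/p_k)$ in place of $\bar x_k$, which gives (c). ∎

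The convexity of $d_k$ is a known consequence of Costa's entropy power inequality [19]; an equivalent form is used in [6]. Define
$$\eta_k(x)=\tfrac12x\mathcal E_k-d_k(x),\qquad \eta=\eta_1(y_1)+\eta_2(y_2).$$
By Lemma 3(c), $\eta_k$ is concave, vanishes at $0$, and is maximal at $\bar x_k$. Moreover,
$$\mathcal E_k-\psi_k(x)\le2\eta_k(x)/x. \tag{13}$$
Informally, $\mathcal E_k$ is the power of the non-Gaussian part of $A_k$, and $\eta_k$ measures its entropy.

Let $\xi_k=A_k+a_jA_j+Z_k$. The next lemma is the genie of [3]–[5], written for divergences.

*Lemma 4:* Let $t'\ge t$ and $\beta=A_k+G$, where ${\rm Var}\,G=N_k+t'$ and ${\rm Cov}(G,Z_k)=N_k$. Then
$$d(\xi_k,\beta)\le d(\xi_k)+\frac{a_j^2\mathcal E_j}{2t'}.$$

*Proof:* The noise covariance is nonsingular by (12). Put $S=a_jA_j+Z_k$. Under the reference law, $\beta$ given $\xi_k$ is $\mathcal N(\xi_k,t')$, and $G$ given $S$ is $\mathcal N(S,t')$. Further conditioning on $A_k$ can only increase a conditional divergence, so
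$$d(\xi_k,\beta)-d(\xi_k)\le d(S,G)-d(S).$$
Now $d(S)=d_j(y_j)$. The variable $S-N_kG/(N_k+t')$ is independent of $G$ and has reference variance $N_kt'/(N_k+t')$. Hence $d(S,G)=d_j(y_j+a_j^2/t')$. The argument of $d_j$ is at most $\bar x_j$, so Lemma 3(c) finishes the proof. ∎

### D. Coupling the two receivers

For $u\in[U,2U]$, put $\varrho=cu/(\sigma_1\sigma_2)=O(\omega a)$. Given $V$, we generate the following variables.

1. Generate $\beta_k=A_k+G_k$ for $k=1,2$, with ${\rm Var}\,G_k=u-p_k$ and ${\rm Cov}(G_1,G_2)=\varrho u$.
2. For each $k$, consider the joint law of $(V,W_k,\xi_k,\beta_k)$ in Lemma 4 with $t'=u-\sigma_k$. Draw a fresh pair $(W_k,\xi_k)$ from its conditional law given $(V,\beta_k)$, independently of everything else.

In step 2, $t'\ge U/2\ge t$, and the law of $(V,\beta_k)$ agrees with that in step 1.

Let $Y=\mathbf H\bar X+\xi$. Each $(V,W_k,Y_k)$ has its original law, so $H(W_k|Y_k)\le\delta$ still holds. By the product structure in Proposition 1, $V$ is also the transcript of the new pair $(W_1,W_2)$. Hence
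$$H(V|Y)\le2\delta. \tag{14}$$

Let $Q_N$ be the Gaussian Markov chain $\xi_1-\beta_1-\beta_2-\xi_2$ formed from the three reference laws of adjacent pairs. Under $Q_N$, the covariance of $\xi$ is $K_N$, since $(\sigma_1/u)(\varrho u)(\sigma_2/u)=c$. Define $L$ by $\mathbb E_{Q_N}[\beta|\xi]=L\xi$, and introduce the auxiliary receivers
$$B=L\mathbf H\bar X+\beta.$$

Let $Q$ be the law under which $Y\sim\mathcal N(0,K)$ and $B$ given $Y$ has the kernel $Q_N(\cdot|\cdot)$. By (4), the density ratio $Q/Q_N$ is a function of the first output times a function of the second. So $Y_1-B_1-B_2-Y_2$ is a Markov chain under $Q$. Put
$$\mathcal D=D(P_{YB}\|Q),\qquad d_0=D(P_{\xi\beta|V}\|Q_N|P_V).$$

*Choice of $u$.* We claim that $u$ can be chosen so that
$$d_0\le d(\xi_1)+d(\xi_2)+O(\omega a^2/P)\,\mathcal E. \tag{15}$$
By the chain structure,
$$d_0=\sum_kd(\xi_k,\beta_k)+d(\beta_1,\beta_2)-\sum_kd_k(1/u).$$
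Lemma 4 bounds the first sum by $\sum_kd(\xi_k)+O(a^2/U)\mathcal E$.

For the other terms, take $\ell>0$ with $\ell=O(\omega a)U$ and $|\varrho|u\le\ell$ for all $u\in[U,2U]$. The interval $[U,2U]$ contains $\lfloor U/2\ell\rfloor$ nonoverlapping intervals $[u-\ell,u+\ell]$. Put $x_\pm=1/(u\mp\ell)$. By monotonicity, one of these intervals satisfies
$$\sum_k[\psi_k(x_+)-\psi_k(x_-)]=O(\ell/U)\,\mathcal E.$$
We choose its midpoint as $u$.

The pair $\beta$ is a noisier version of $(\Theta_1(x_+),\Theta_2(x_+))$, and $(\Theta_1(x_-),\Theta_2(x_-))$ is a noisier version of $\beta$. The diagonal entries of $M_\beta$ equal $x'=1/(u(1-\varrho^2))$. Lemma 3 gives
$$d(\beta_1,\beta_2)-\sum_kd_k(x_-)\le\frac{x'-x_-}2\sum_k\psi_k(x_+),$$
$$\sum_k\big[d_k(1/u)-d_k(x_-)\big]\ge\frac{1/u-x_-}2\sum_k\psi_k(x_-).$$
The difference of the right sides is $O(\ell^2/U^3)\mathcal E=O(\omega a^2/P)\mathcal E$. This proves (15).

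### E. Bounding the sum rate

Let $\hat\Sigma$ be the Gram matrix of $(\bar X_1,\bar X_2)$. Write each entropy in
$$I(V;Y,B)=h(Y,B)-h(\xi,\beta|V)$$
as a Gaussian cross-entropy minus a divergence. Since $B-LY=\beta-L\xi$, the terms from the kernel $Q_N(\cdot|\cdot)$ cancel. By (4), the terms in $\langle\xi_1,\xi_2\rangle$ cancel as well. We obtain
$$I(V;Y,B)=f+\tfrac12{\rm tr}\big((\Lambda-\Xi)(\hat\Sigma-\Sigma)\big)-\tfrac12\sum_kq_k(\Delta_k+a_j^2\Delta_j)-\mathcal D+d_0.$$
The power constraints give $\hat\Sigma_{kk}-\Sigma_{kk}\le-\Delta_k$. Also ${\rm tr}(\Xi\hat\Sigma)\ge0={\rm tr}(\Xi\Sigma)$. With (14), this yields
$$H(V)\le f-\tfrac12\sum_k(\lambda_k+q_k+a_k^2q_j)\Delta_k-\mathcal D+d_0+2\delta. \tag{16}$$

Next, $H(W_k|V)\le h(\xi_k|V)-h(a_jA_j+Z_k|V)+\delta$. The same expansion gives
$$\sum_kH(W_k|V)\le T(p)+\sum_k\Big[\frac{\Delta_k}2\Big(\frac1{\sigma_k}+\frac{a_k^2}{\sigma_j}-y_k\Big)-d(\xi_k)+d_k(y_k)\Big]+2\delta. \tag{17}$$

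For the original code, $R_1+R_2=H(V)+\sum_kH(W_k|V)$ and $H(V)\le C'$. Define the excess
$$\mathcal X=\theta(R_1+R_2)-\mu C'-f-\theta T(p).$$
Add (16) to $\theta$ times (17), and use (6) and (15). This gives
$$\mathcal X\le-\mathcal D+\sum_k\Big[\theta d_k(y_k)-\mu d(\xi_k)-\frac{\nu_k\Delta_k}2\Big]+O(\omega a^2/P)\,\mathcal E+o(1). \tag{18}$$

Lemma 4 with $t'=t$, together with the maximality of $\eta_k(\bar x_k)$, gives
$$d(\xi_k)\ge d_k\Big(\frac1{\sigma_k+t}\Big)-\frac{a_j^2\mathcal E_j}{2t}\ge\frac{\mathcal E_k}2\Big(\frac1{\sigma_k}-\frac t{\sigma_k^2}\Big)-\eta_k(\bar x_k)-\frac{a_j^2\mathcal E_j}{2t}.$$
So the sum in (18) is at most
$$\sum_k\Big[\frac{\mathcal E_k}2\Big(\theta y_k-\frac\mu{\sigma_k}+\frac{\mu t}{\sigma_k^2}+\frac{\mu a_k^2}t\Big)-\frac{\nu_k\Delta_k}2+\mu\eta_k(\bar x_k)-\theta\eta_k(y_k)\Big].$$
We estimate these terms as follows.

- By (7) and (8), the inner bracket is at most $\nu_k+O(a^3+a^2/P)$.
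- If $\nu_k>0$, then $p_k=0$. In this case $\phi=\mathbb E[A_k|\bar A,V]$, so $\mathcal E_k\le\Delta_k$.
- By concavity, $\eta_k(\bar x_k)\le(\bar x_k/y_k)\eta_k(y_k)$. By (12), the last two terms therefore total at most $-\eta_k(y_k)/2$.

We conclude that
$$\mathcal X\le-\mathcal D-\frac\eta2+O\Big(a^3+\frac{\omega a^2}P\Big)\mathcal E+o(1). \tag{19}$$
The following lemma absorbs the one positive term.

*Lemma 5:* If $\omega$ is large enough in terms of $\kappa$, then
$$\mathcal E=O(U+a^{-2})\,(\mathcal D+\eta+\delta).$$

By (1), $(a^3+\omega a^2/P)(U+a^{-2})=O(\omega^2\epsilon)$. For small $\epsilon$, Lemma 5 and (19) thus give $\mathcal X\le o(1)$, which is (11).

### F. Proof of Lemma 5

We bound $\mathcal E_1$; the argument for $\mathcal E_2$ is symmetric. Let $\Omega=(W_2,B_2)$. The idea is that $\Omega$ nearly determines the conditional law of the interference at receiver 2. It can therefore be used to extract the non-Gaussian part of a noisy copy of $A_1$. That part is correlated with $Y_1$, although $Y_1$ is nearly Gaussian given $\Omega$.

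*Step 1: Consequences of the Markov chain.* Under $Q$, the law of $Y_1$ given $(Y_2,B_2)$ depends only on $B_2$. The chain rule gives
$$D\big(P_{Y_1|B_2}\|Q_{Y_1|B_2}\big)+I(Y_1;Y_2|B_2)\le\mathcal D,$$
where conditional divergences are averaged under the true law. Since $H(W_2|Y_2)\le\delta$,
$$D\big(P_{Y_1|\Omega}\|Q_{Y_1|B_2}\big)\le\mathcal D+\delta. \tag{20}$$
Since $V$ is a function of $(W_1,W_2)$, we also have
$$I(V;Y_2|\Omega)\le I(W_1;Y_2|\Omega)\le I(Y_1;Y_2|\Omega)+\delta\le\mathcal D+2\delta. \tag{21}$$

*Step 2: A symmetrized observation.* Put $w_0=2U+a_1^{-2}$, and let $w\in[w_0,2w_0]$. Enlarge step 1 of the coupling by
$$J=A_1-A_1'+G_J.$$
Here $A_1$ is the copy that appears in $\beta_1$, and $A_1'$ is a new copy. The noise satisfies
$${\rm Var}\,G_J=2(w-p_1),\qquad {\rm Cov}(G_J,G_1)=-p_1,\qquad {\rm Cov}(G_J,G_2)=0.$$
The noise covariance of $(J,\beta_1,\beta_2)$ is diagonally dominant, so this is a valid observation. Under its reference law, $J$ has variance $2w$ and is independent of $\beta$. Its matrix $M$ has norm at most $3/U$, so it is weak, and Lemma 3(b) gives
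$$I(J;\beta_1,\beta_2|V)\le d(J,\beta_1,\beta_2)\le3\mathcal E/U. \tag{22}$$

Let $\phi,\phi',\phi_2$ be the vectors attached to $A_1,A_1',A_2$ in this observation. Given $V$, the triple $(J,\phi,\phi')$ is independent of $(\Omega,\phi_2)$. It also has the same conditional law as $(-J,\phi',\phi)$.

Given $(V,\Omega)$, the output $Y_2$ is a constant, plus $a_1$ times a copy of $A_1$, plus independent Gaussian noise of variance at most 1. Take two conditionally independent samples $Y_2',Y_2''$ from this law. Since $w-p_1\ge a_1^{-2}$, adding independent noise to $(Y_2'-Y_2'')/a_1$ produces the joint law of $(V,\Omega,J)$. By (21),
$$I(V;J|\Omega)\le I(V;Y_2',Y_2''|\Omega)\le2(\mathcal D+2\delta). \tag{23}$$

Define
$$F=J-2w\,\rho(J|V),\qquad \tilde F=J-2w\,\rho(J|\Omega).$$
By Lemma 3(a), $F=\mathbb E[\phi-\phi'|J,V]$. By de Bruijn's identity, the derivative of $I(V;J|\Omega)$ in $w$ is $-\|\rho(J|V)-\rho(J|\Omega)\|^2$. In view of (23), we can fix $w\in[w_0,2w_0]$ so that
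$$\|F-\tilde F\|^2=O(w_0)(\mathcal D+\delta). \tag{24}$$

*Step 3: The power of $F$.* Let $x=1/w$, so that $x\le y_1$ and $x\le1/u$. Consider the difference and the sum of two conditionally independent copies of $\Theta_1(x)$. This pair has divergence $2d_1(x)$, and the difference has the law of $J$. Add noise tending to infinity to the sum. Lemma 3(b) then gives
$$2d_1(x)-\tfrac12x\mathcal E_1\le d(J)\le\tfrac14x\|F\|^2.$$
Hence
$$\|F\|^2\ge2\mathcal E_1-8w\eta. \tag{25}$$
For $\hat\phi=\mathbb E[\phi|\beta_1,V]$, (13) gives
$$\|\phi-\hat\phi\|^2=\mathcal E_1-\psi_1(1/u)\le\mathcal E_1-\psi_1(x)\le2w\eta. \tag{26}$$

*Step 4: Correlation with $Y_1$.* Let $\tilde Y=Y_1-\mathbb E_Q[Y_1|B_2]$. The vector $\tilde F$ is an odd function of $J$. It is therefore orthogonal to every function of $(V,\Omega,\phi_2)$, and
$$\langle\tilde F,\tilde Y\rangle=\langle\tilde F,\xi_1\rangle=\big\langle\tilde F,\mathbb E[\xi_1|\beta_1,V]\big\rangle.$$

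In the joint law of Lemma 4, Gaussian integration by parts gives
$$\mathbb E[G_1|\beta_1,V]=(u-p_1)\rho(\beta_1|V),\qquad \mathbb E[Z_1|\beta_1,V]=N_1\,\rho(\beta_1|V).$$
By Lemma 3(a), $u\,\rho(\beta_1|V)=\beta_1-\hat\phi$. Thus
$$\mathbb E[\xi_1|\beta_1,V]=\alpha\beta_1+(1-\alpha)\hat\phi,\qquad \alpha=\sigma_1/u\in(0,1).$$

Apply Lemma 3(a) to $(J,\beta_1,\beta_2)$. The $\beta_1$-component of $\rho(J,\beta_1,\beta_2|V)$ is a positive multiple of the conditional expectation of
$$\beta_1-\phi-\varrho(\beta_2-\phi_2).$$
This component has zero mean given $(J,\beta_2,V)$. Since $W_2$ was drawn from $(V,\beta_2)$ alone, the displayed vector is orthogonal to $\tilde F$. Using the symmetry in Step 2, we get
$$\langle\tilde F,\beta_1\rangle=\langle\tilde F,\phi\rangle=\tfrac12\langle\tilde F,\phi-\phi'\rangle=\tfrac12\langle\tilde F,F\rangle.$$
Therefore
$$\langle\tilde F,\tilde Y\rangle=\tfrac12\langle\tilde F,F\rangle-(1-\alpha)\langle\tilde F,\phi-\hat\phi\rangle\ge\|\tilde F\|\Big(\tfrac12\|F\|-\|F-\tilde F\|-\|\phi-\hat\phi\|\Big).$$
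Since $\tilde F$ is a function of $(J,\Omega)$, the Cauchy–Schwarz inequality gives
$$\tfrac12\|F\|\le\|F-\tilde F\|+\|\phi-\hat\phi\|+\big\|\mathbb E[\tilde Y|J,\Omega]\big\|. \tag{27}$$
This inequality is trivial if $\tilde F=0$.

*Step 5: The correlation is small.* By construction, $Y_1$ depends on $(J,\Omega)$ only through $(V,\beta_1)$. By (22) and (23),
$$I(Y_1;J|\Omega)\le I(V;J|\Omega)+I(\beta_1;J|V,\beta_2)\le2(\mathcal D+2\delta)+3\mathcal E/U.$$
Adding (20) gives
$$D\big(P_{Y_1|J,\Omega}\|Q_{Y_1|B_2}\big)\le3\mathcal D+5\delta+3\mathcal E/U.$$
The divergence from a Gaussian law of variance $v$ is at least the squared distance between the means divided by $2v$. Here $v\le K_{11}=O(P)$, so
$$\big\|\mathbb E[\tilde Y|J,\Omega]\big\|^2=O(P)(\mathcal D+\delta)+O(\mathcal E/\omega). \tag{28}$$

Combining (24)–(28) yields
$$\mathcal E_1=O(U+a^{-2})(\mathcal D+\eta+\delta)+O(\mathcal E/\omega).$$
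Add the same bound for $\mathcal E_2$, and fix $\omega$ large enough to absorb the last term. This proves Lemma 5, and with it Theorem 1. Q.E.D.

*Remarks:* All of the following assume (1).

1) At $C=0$, formula (2) is the noisy-interference sum capacity. For $C\ge C_{\rm BC}(0)$, it is the GVBC sum capacity. Between them, neither additional rounds of conferencing nor non-Gaussian signaling increases the sum rate.

2) Since $\mu>0$ in (11), $C_{\rm sum}$ is strictly increasing on $[0,C_{\rm BC}(0)]$. Every positive conferencing rate therefore helps. The GVBC sum capacity is reached only when the conferencing rate is at least that entire sum rate.

3) For a prescribed split $(C_{12},C_{21})$, formula (2) with $C=C_{12}+C_{21}$ is an upper bound. It is attained when the split matches the shared rates of an optimal scheme. We do not determine the sum capacity for other splits, or for the in-band Gaussian links in the numerical examples of [1].

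4) The condition $a(1+a^2P)\le\epsilon$ has the form of the condition in Proposition 3, with a smaller constant. We have not computed $\epsilon$, and the value that the proof gives is very small.

## IV. Symmetric Examples

Let $a_1=a_2=a>0$ and $P_1=P_2=P$, and let $\epsilon$ be the constant of Theorem 1 for $\kappa=1$.

**Corollary 1:** *Suppose that $a(1+a^2P)\le\epsilon$, $P\ge1/\epsilon$ and $C_{12}=C_{21}=C/2$. Let $s\ge0$ solve*
$$\big(1+(1+a)^2s\big)\big(1+(1-a)^2s\big)=e^{2C}.$$
*If $s\le P$, the sum capacity is*
$$C+\log\frac{1+P+a^2P}{1+s+a^2P}. \tag{29}$$
*If $s\geq P$, it is $\frac12\log\big[(1+(1+a)^2P)(1+(1-a)^2P)\big]$.*

*Proof:* Time sharing a scheme with its mirror image equalizes the two link rates. This settles the cases $C=0$ and $s\ge P$, and it shows that the equal split causes no loss.

For the remaining cases, maximize $T$ over the points of $\mathcal K\cap\{f\ge C\}$ with $p_1=p_2$ and $\Sigma_{11}=\Sigma_{22}$. The proof of Lemma 2(a) applies to this restricted problem. By symmetry, its first-order conditions extend to all feasible directions, since a direction can be averaged with its mirror image. The maximizer is thus stationary, and (11) shows that the sum capacity is $C+T(p)$.

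Since $f$ is nondecreasing in $\Sigma$, the maximum defining $C_{\rm BC}(p)$ is attained with $\Sigma_{11}=\Sigma_{22}=P-p_1$. Hence $C_{\rm BC}(p)=C$. By symmetry and uplink–downlink duality [10],
$$C_{\rm BC}(p)=\tfrac12\log\det\big(I+s'\mathbf H^T\mathbf H\big),\qquad s'=\frac{P-p_1}{1+(1+a^2)p_1}.$$
The eigenvalues of $\mathbf H$ are $1\pm a$, so $s'=s$ and
$$p_1=p_2=\frac{P-s}{1+(1+a^2)s}.$$
Substituting this into $C+T(p)$ gives (29). ∎

*Remarks:*

1) For $s\le P$ we have $C=\log(1+s)+O(a^2)$. Thus (29) equals
$$\log(1+P)-\log\big(1+a^2Pe^{-C}\big)+O(a^2).$$
To this accuracy, each nat of conferencing divides the effective interference-to-noise ratio by $e$.

2) The total gain from conferencing is $\log(1+a^2P)+O(a^2)$. For example, let $a=P^{-\alpha}$ with $1/3<\alpha<1/2$. Corollary 1 then applies for all large $P$, and the gain grows as $(1-2\alpha)\log P$.

## References

[1] Y. Cao and B. Chen, "An achievable rate region for interference channels with conferencing," arXiv:0704.1873, 2007.

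[2] F. M. J. Willems, "The discrete memoryless multiple access channel with partially cooperating encoders," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[3] X. Shang, G. Kramer and B. Chen, "A new outer bound and the noisy-interference sum-rate capacity for Gaussian interference channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] A. S. Motahari and A. K. Khandani, "Capacity bounds for the Gaussian interference channel," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[5] V. S. Annapureddy and V. V. Veeravalli, "Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] S. Tan and S. A. Jafar, "An exact universal noisy-interference region in reduced parameters for the two-user Gaussian interference channel," arXiv:2612.33640, 2026.

[7] H. Sato, "An outer bound to the capacity region of broadcast channels," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

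[8] G. Caire and S. Shamai, "On the achievable throughput of a multiantenna Gaussian broadcast channel," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[9] W. Yu and J. M. Cioffi, "Sum capacity of Gaussian vector broadcast channels," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[10] P. Viswanath and D. N. C. Tse, "Sum capacity of the vector Gaussian broadcast channel and uplink–downlink duality," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[11] H. Weingarten, Y. Steinberg and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[12] I. Marić, R. D. Yates and G. Kramer, "Capacity of interference channels with partial transmitter cooperation," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[13] W. Wu, S. Vishwanath and A. Arapostathis, "On the capacity of Gaussian weak interference channels with degraded message sets," arXiv:cs/0605072, 2006.

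[14] H. Bagheri, A. S. Motahari and A. K. Khandani, "On the symmetric Gaussian interference channel with partial unidirectional cooperation," arXiv:0909.2777, 2009.

[15] I-H. Wang and D. N. C. Tse, "Interference mitigation through limited transmitter cooperation," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[16] V. M. Prabhakaran and P. Viswanath, "Interference channels with source cooperation," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[17] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[18] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[19] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 31, 1985.
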